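# A Short Proof of Posterior Concentration for Time-Varying Correlation Matrices in the DSP-MFSV Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coulson, Matteson and Wells state a posterior concentration theorem for the time-averaged correlation matrix of a factor model with dynamic shrinkage priors and factor stochastic volatility. We give a short, self-contained proof. The dimensions are fixed, the market return is observed, the data and latent states come from the model at an arbitrary fixed parameter, and, as in the original theorem, the conclusion concerns posterior mass inside a sieve. The proof counts the errors of a two-point regression forecast, and needs no metric entropy, mixing inequality or likelihood expansion. It uses two of the fourteen sieve constraints and gives the rate $n^{-\gamma}$ for every $\gamma<1/2$, which is faster than the original rate.

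**Keywords:** Bayesian time series, dynamic shrinkage prior, factor stochastic volatility, posterior concentration, supermartingale

## 1 Introduction

The risk of a portfolio depends on correlations that change over time and are not observed. To estimate them, Coulson, Matteson and Wells [n.d.], henceforth CMW, combine the dynamic shrinkage processes (DSP) of Kowal et al. [2019] with multivariate factor stochastic volatility (MFSV). Their Theorem 1 states that, within a sieve, the posterior of the time-averaged correlation matrix concentrates at rate $n^{-1/(2+C_\theta)}$, where $C_\theta$ is a positive integer.

The argument of CMW goes through the general theorem of Ghosal and van der Vaart [2007]. It involves mixing coefficients, a Bernstein inequality, covering numbers based on derivative bounds for every parameter, and moments of log-likelihood ratios. Coulson et al. [2026] return to this modeling approach. The full text of that paper was not available to us, so our comparison is with CMW.

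We take a more direct route and use none of the lemmas of CMW. The market loadings are random walks, so they are usually large and their signs are easy to forecast. Conversely, parameters and states under which these forecasts rarely fail must have correlations close to the products of the forecast signs. The true matrices and the posterior draws are therefore close to the same observable matrices.

The tools are classical. We pass from the prior predictive law to the true law by Le Cam's total variation form of the testing argument of Schwartz [1965]; see Kleijn [2017, Section 2.3]. Comparing laws of the complete data, rather than of the observations, follows Douc et al. [2020]. The supermartingale that compares events with their conditional probabilities goes back to Freedman [1973]. The relation between Gaussian sign errors and angles is due to Sheppard [1899], and its use with Gram vectors is familiar from Goemans and Williamson [1995]. We prove the forms that we need.

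Section 2 specifies the model and Section 3 the correlation matrices. Section 4 states the result and outlines the argument, and Section 5 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Notation and definitions

Fix the number of assets $N\ge2$ and the number of latent factors $m$. The model has log-variance processes $h^M$, $h_i^\alpha$, $h_i^\beta$, $\bar h_i$ and $\tilde h_k$, for $i\le N$ and $k\le m$. Each is a stationary autoregression

$$h_t=\mu+\phi(h_{t-1}-\mu)+\sigma\eta_t,\qquad t\in\mathbb Z,\tag{1}$$

with its own parameters $\mu\in\mathbb R$, $|\phi|<1$, $\sigma>0$ and its own i.i.d. innovations. For $h_i^\alpha$ and $h_i^\beta$ we have $\sigma=1$ and $\eta_t\sim Z(\frac12,\frac12,0,1)$. This law has density $1/(2\pi\cosh(y/2))$ and moment generating function $\sec(\pi y)$ for $|y|<1/2$. The other innovations are standard normal.

### 2.2 Model

#### 2.2.1 Observation equation

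For $t\ge1$, the excess market return $x_t$ and the excess asset returns $r_{i,t}$ satisfy

$$
\begin{aligned}
r_{i,t}&=\alpha_{i,t}+\beta_{i,t}x_t+\varepsilon_{i,t},& x_t&=e^{h^M_t/2}z^M_t,\\
\alpha_{i,t}&=\alpha_{i,t-1}+e^{h^\alpha_{i,t-1}/2}z^\alpha_{i,t},&\beta_{i,t}&=\beta_{i,t-1}+e^{h^\beta_{i,t-1}/2}z^\beta_{i,t},\\
\varepsilon_{i,t}&=(\Lambda f_t)_i+e^{\bar h_{i,t}/2}\bar z_{i,t},& f_{k,t}&=e^{\tilde h_{k,t}/2}\tilde z_{k,t}.
\end{aligned}\tag{2}
$$

The $z$'s are standard normal. All $z$'s, all $\eta$'s and the initial pair $(\alpha_0,\beta_0)$ are independent.

The parameter $\theta\in\Theta$ consists of $\Lambda\in\mathbb R^{N\times m}$ and the free parameters in (1). The initial pair may have any fixed law that does not depend on $\theta$. The *states* are $\alpha_t$, $\beta_t$ and the log variances, and the data are $X^{(n)}=(x_t,r_t)_{1\le t\le n}$. We write $\mathbb P_\theta$ for the law of the whole process and $\mathcal F_t$ for its history up to time $t$, latent variables included.

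#### 2.2.2 Priors

We use the prior $\Pi_n$ of CMW. The means of $h_i^\alpha$ and $h_i^\beta$ are $\log(\tau_{i,0}^2\tau_{\alpha_i}^2)$ and $\log(\tau_{i,0}^2\tau_{\beta_i}^2)$, with independent half-Cauchy variables

$$\tau_{i,0}\sim C^+(0,n^{-1/2}),\qquad \tau_{\alpha_i},\tau_{\beta_i}\sim C^+(0,1).$$

The entries of $\Lambda$ are independent centered normals given their variances, which have a hierarchical gamma prior. The remaining means, the quantities $(\phi+1)/2$ and the scale parameters have independent normal, beta and gamma priors. The values of the fixed hyperparameters play no role. We write $\Pi_n(\cdot\mid X^{(n)})$ for the joint posterior of $\theta$ and the states.

## 3 The correlation matrices and their summary

The covariance matrix in the theory of CMW, displayed entrywise in their Lemma 4, is

$$\Sigma_t=v_t\beta_{t-1}\beta_{t-1}'+D_t,\tag{3}$$

where

$$v_t=\mathbb E_\theta[e^{h_t^M}\mid\mathcal F_{t-1}],\qquad D_t=\operatorname{diag}(e^{h^\alpha_{i,t-1}})+\operatorname{cov}_\theta(\varepsilon_t\mid\mathcal F_{t-1}).$$

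These terms are explicit, because a log variance with normal innovations satisfies

$$\mathbb E_\theta[e^{h_t}\mid\mathcal F_{t-1}]=\exp\{\mu+\phi(h_{t-1}-\mu)+\sigma^2/2\}.\tag{4}$$

**Definition 1.** *Let $R_t$ be the correlation matrix of $\Sigma_t$, viewed as a function of the parameter and the states. Let $R_t^0$ be its value at the true parameter $\theta_0$ and the true states. Write $\bar R$ and $\bar R^0$ for their averages over $1\le t\le n$. The score of a correlation matrix is the mean of its off-diagonal entries.*

CMW write $R_{\theta,t}$ and $R_{\theta_0,t}$ for these estimated and true matrices, leaving the states implicit. As in their estimation procedure, $R_t$ is computed from a posterior draw. Posterior probabilities hold $R_t^0$ fixed, and the true states are generated with the data under $\mathbb P_{\theta_0}$.

## 4 Posterior Concentration

Let $\sigma_*$ be the largest of the scales $\bar\sigma_i$ and $\tilde\sigma_k$, and put

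$$\Theta_n^*=\{\theta:\sigma_*^2\le\sqrt{\log n}\}.$$

These are constraints 7 and 10 of the sieve $\Theta_n$ of CMW, so $\Theta_n\subseteq\Theta_n^*$.

**Theorem 1.** *In the model of Section 2, for every $\theta_0\in\Theta$ and $0<\gamma<1/2$,*

$$\int_{\{\theta\in\Theta_n^*\}}\frac1n\sum_{t=1}^n\|R_t-R_t^0\|_F\;d\Pi_n(\cdot\mid X^{(n)})=o(n^{-\gamma})\qquad\mathbb P_{\theta_0}\text{-almost surely}.$$

Theorem 1 and Corollary 2 of CMW are the limits (5) and (6) below.

**Corollary 2.** *Let $\theta_0\in\Theta$, let $\Theta_n\subseteq\Theta_n^*$ be measurable, and let $\epsilon_n=C_\epsilon n^{-1/(2+C_\theta)}$ with $C_\epsilon>0$ and $C_\theta\ge1$. If $M_n\to\infty$, or merely $\liminf M_n>0$, then*

$$\mathbb E_{\theta_0}\Pi_n\big(\theta\in\Theta_n,\ \|\bar R-\bar R^0\|_F\ge M_n\epsilon_n\mid X^{(n)}\big)\to0,\tag{5}$$

$$\mathbb E_{\theta_0}\Pi_n\Big(\theta\in\Theta_n,\ |\operatorname{score}(\bar R)-\operatorname{score}(\bar R^0)|\ge\frac{M_n\epsilon_n}{N-1}\,\Big|\,X^{(n)}\Big)\to0.\tag{6}$$

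*Both limits also hold with the expectation conditioned on the true state path, for almost every path. They remain valid if $\bar R$ is replaced by its posterior mean given $\theta$.*

The last sentence covers the convention in which the estimated matrix depends only on $\theta$ and the data.

Some restriction on the true path is unavoidable. Take $\Lambda=0$, $\alpha_t=0$, $\beta_t=\mathbf 1$ and constant log variances. Given the states, the law of the data does not involve $h^\alpha$, whereas $R_t^0$ does. Two constant values of $h^\alpha$ thus give the same data law and targets a fixed distance apart. The limit (5) could hold for both paths only if the posterior mass of $\Theta_n$ itself tended to zero.

The proof rests on one statistic. For each asset, draw the line through the last two points $(x,r_i)$. Count an error when the next return departs from the intercept in the direction opposite to the one that the line predicts.

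Lemma 3 bounds the distance from $R_t$ to an observable sign matrix by a multiple of the conditional probability of an error. Lemma 4 shows that the true process makes few errors. Under every $\theta$, it is exponentially unlikely that errors are few while their conditional probabilities have a large sum. Lemma 5 transfers this fact to the posterior at a polynomial cost, and the triangle inequality finishes the proof.

## 5 Conclusion

We have obtained the concentration theorem of CMW from three elementary lemmas, with a faster rate, almost sure convergence, and the norm inside the time average. Like the original, the theorem makes no assertion about posterior mass outside the sieve.

The proof also explains the result. With random walk loadings, the true correlations are close to $\pm1$ at most times in a long sample. Concentration when the true loadings are stationary, and the coverage of credible intervals, are separate questions that this argument does not address.

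## References

D. A. Coulson, D. S. Matteson, and M. T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: Applications to financial crises. Manuscript, n.d.

D. A. Coulson, D. S. Matteson, and M. T. Wells. Modeling dynamic correlation matrices with shrinkage priors. arXiv:2605.06818, 2026.

R. Douc, J. Olsson, and F. Roueff. Posterior consistency for partially observed Markov models. *Stochastic Processes and their Applications*, 2020. arXiv:1608.06851.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *The Annals of Probability*, 1:910–925, 1973.

S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35:192–223, 2007.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

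B. J. K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, version of November 2017.

D. R. Kowal, D. S. Matteson, and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society Series B*, 81:781–804, 2019.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

W. F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167, 1899.

## Appendix

**Definition 2.** *For $t\ge3$, let $a_{i,t}+b_{i,t}x$ be the line through $(x_{t-2},r_{i,t-2})$ and $(x_{t-1},r_{i,t-1})$, which is almost surely well defined. Let $s_{i,t}\in\{-1,1\}$ be the sign of $b_{i,t}$, with $\operatorname{sign}0=1$. Define*

$$E_{i,t}=\{s_{i,t}\,x_t\,(r_{i,t}-a_{i,t})\le0\},\qquad E_t=\bigcup_{i=1}^N E_{i,t},$$

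$$S_n=\sum_{t=3}^n\mathbf 1_{E_t},\qquad p_t=\mathbb P_\theta(E_t\mid\mathcal F_{t-1}).$$

The vector $s_t$ and the count $S_n$ depend only on the data. The probability $p_t$ is a function of $\theta$, the states at time $t-1$ and the past data.

**Lemma 3.** *For every $\theta$ and $t\ge3$,*

$$\|R_t-s_ts_t'\|_F\le2^{m+5}\pi N\,e^{\sigma_*^2/4}\,p_t.$$

*Proof.* Condition on $\mathcal F_{t-1}$ throughout. Abbreviate $s_{i,t},\beta_{i,t-1},v_t,D_t$ to $s_i,\beta_i,v,D$, and put

$$K=e^{\sigma_*^2/4},\qquad\lambda_i=\max(s_i\beta_i,0)\sqrt{v/D_{ii}},\qquad\psi_i=\operatorname{arccot}\lambda_i\in(0,\pi/2].$$

Choose vectors $d_i$ with Gram matrix $D$ and a unit vector $w$ orthogonal to all of them. By (3), $R_t$ is the Gram matrix of the unit vectors $u_i$ in the directions $\sqrt v\,\beta_iw+d_i$. If $s_i\beta_i>0$, the angle between $u_i$ and $s_iw$ is $\psi_i$. Otherwise $\psi_i=\pi/2$. In both cases $\|u_i-s_iw\|\le2\psi_i$, so

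$$|(R_t)_{ij}-s_is_j|\le2\psi_i+2\psi_j.\tag{7}$$

It remains to bound $\psi_i$. Write $r_{i,t}-a_{i,t}=c+\beta_ix_t+\xi$, where $c=\alpha_{i,t-1}-a_{i,t}$ is fixed by the conditioning and

$$\xi=(\alpha_{i,t}-\alpha_{i,t-1})+(\beta_{i,t}-\beta_{i,t-1})x_t+\varepsilon_{i,t}.$$

Given also $x_t$ and the log variances at time $t$, the variable $\xi$ is centered normal with variance

$$\nu^2\ge e^{h^\alpha_{i,t-1}}+\sum_k\Lambda_{ik}^2e^{\tilde h_{k,t}}+e^{\bar h_{i,t}}.$$

Hence $z'=-s_i\operatorname{sign}(x_t)\,\xi/\nu$ is standard normal and independent of those conditioning variables.

Consider the event

$$H=\{s_icx_t\le0,\ \ \eta_t^M\le0,\ \ \bar\eta_{i,t}\ge0,\ \ \tilde\eta_{k,t}\ge0\text{ for all }k\}.$$

It has probability at least $2^{-m-3}$ and is independent of $(|z_t^M|,z')$. On $H$, formula (4) gives $|x_t|\le\sqrt v\,|z_t^M|$ and $\nu\ge\sqrt{D_{ii}}/K$. If in addition $z'\ge K\lambda_i|z_t^M|$, then

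$$s_i\operatorname{sign}(x_t)(r_{i,t}-a_{i,t})\le s_i\beta_i|x_t|-\nu z'\le0,$$

so $E_{i,t}$ occurs. By rotational invariance, the wedge $\{z'\ge K\lambda_i|z_t^M|\}$ has probability $\operatorname{arccot}(K\lambda_i)/\pi$. This is at least $\psi_i/(\pi K)$, since $K\ge1$ and $\arctan$ is concave on $[0,\infty)$. Thus $\psi_i\le2^{m+3}\pi Kp_t$, and (7) gives the claim. $\square$

**Lemma 4.** *For every $\theta_0$ and $0<\delta<1/2$, we have $S_n=o(n^{1-\delta})$ almost surely under $\mathbb P_{\theta_0}$.*

*Proof.* It suffices to count the events $E_{i,t}$ for one asset $i$, whose index we drop from the variables. Fix $q\in(2\delta,1)$ and $t\ge3$. For $j\in\{t-2,t-1,t\}$ put $\zeta_j=r_j-\alpha_{t-2}-\beta_{t-2}x_j$. Then $|\zeta_j|\le GY$, where

$$G=\sum_{j=t-1}^t\big(|\alpha_j-\alpha_{j-1}|+|\beta_j-\beta_{j-1}|\big)+\sum_{j=t-2}^t|\varepsilon_j|,\qquad Y=1+\sum_{j=t-2}^t|x_j|.$$

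The definition of the line gives

$$b_t-\beta_{t-2}=\frac{\zeta_{t-1}-\zeta_{t-2}}{x_{t-1}-x_{t-2}},\qquad\frac{r_t-a_t}{x_t}-\beta_{t-2}=\frac{\zeta_t-\zeta_{t-1}+(b_t-\beta_{t-2})x_{t-1}}{x_t}.$$

Both differences are bounded in absolute value by

$$W_t=\frac{4GY^2}{|x_t(x_{t-1}-x_{t-2})|}.$$

If $|\beta_{t-2}|>W_t$, then $b_t$ and $(r_t-a_t)/x_t$ are nonzero and have the same sign. Therefore $E_{i,t}\subseteq\{|\beta_{t-2}|\le W_t\}$.

By stationarity, $\mathbb EW_t^q$ does not depend on $t$. We check that it is finite. For $h=h^\alpha$ or $h^\beta$,

$$\mathbb Ee^{qh_t/2}=e^{q\mu/2}\prod_{j\ge0}\sec(\pi q\phi^j/2)<\infty,$$

and $\varepsilon_t$ has all moments, so $\mathbb EG^q<\infty$. Moreover, $G$ is independent of the market returns. Given $h^M$, the variables $x_t$ and $x_{t-1}-x_{t-2}$ are independent centered normals with variances at least $e^{h_t^M}$ and $e^{h^M_{t-1}}$. Since $h^M$ is Gaussian, the reciprocal of their product has finite absolute moments of every order in $(0,1)$. As $Y$ has all moments, Hölder's inequality yields $\mathbb EW_t^q<\infty$.

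Now condition on the initial pair and on all innovations except this asset's $z_1^\beta,\dots,z_{t-2}^\beta$. This fixes $W_t$ and leaves $\beta_{t-2}$ normal with variance $V_t=\sum_{j=0}^{t-3}e^{h_j^\beta}$. The conditional probability of $E_{i,t}$ is thus at most

$$\min(1,W_t/\sqrt{V_t})\le W_t^qV_t^{-q/2}.$$

Hence $\mathbb E[V_t^{q/2}\mathbf 1_{E_{i,t}}]\le\mathbb EW_3^q$. Because $q/2>\delta$,

$$\mathbb E\sum_{t\ge3}t^{\delta-1}(V_t/t)^{q/2}\,\mathbf 1_{E_{i,t}}<\infty.$$

The arithmetic–geometric mean inequality and the ergodic theorem give $\liminf V_t/t\ge\exp(\mathbb Eh_0^\beta)>0$ almost surely. So $\sum_tt^{\delta-1}\mathbf 1_{E_{i,t}}<\infty$ almost surely, and Kronecker's lemma completes the proof. $\square$

**Lemma 5.** *For every $\theta_0$ there is a constant $C$ such that, for all large $n$ and every statistic $g=g(X^{(n)})$ with values in $[0,1]$,*

$$\mathbb E_{\theta_0}g\le Cn^{-3}+n^C\int\mathbb E_\theta g\;d\Pi_n(\theta).$$

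*Proof.* Let $B_n$ be the cube of half-width $n^{-4}$ about $\theta_0$. With prior probability at least a constant times $n^{-N/2}$, all the $\tau_{i,0}$ and all the prior variances of the entries of $\Lambda$ lie in $[1,2]$. Given any such values, the coordinates of $\theta$ are independent, with densities uniformly bounded below near $\theta_0$. Hence $\Pi_n(B_n)\ge n^{-C}$ for some $C$ and all large $n$.

It now suffices to show that, for $\theta\in B_n$, the laws of $X^{(n)}$ under $\theta$ and $\theta_0$ are within $Cn^{-3}$ in total variation. Indeed, we may then average $\mathbb E_{\theta_0}g\le Cn^{-3}+\mathbb E_\theta g$ over $B_n$.

Generate the complete data in stages. First draw $(\alpha_0,\beta_0)$ and the innovations $\eta_j$ for $j<0$, and then the log variances at time $0$. For each $t=1,\dots,n$, draw the log variances, then $(x_t,f_t,\alpha_t,\beta_t)$, and then $r_t$. The only conditional laws that depend on $\theta$ are the following location-scale laws. The last column bounds, up to a constant, the Lipschitz constant of the location in $\theta$ near $\theta_0$, for a suitable $\rho<1$.

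| Variable | Location | Scale | Lipschitz bound |
|---|---|---|---|
| $h_0$ | $\mu+\sigma\sum_{j\ge1}\phi^j\eta_{-j}$ | $\sigma$ | $1+\sum_{j\ge1}j\rho^{j-1}\lvert\eta_{-j}\rvert$ |
| $h_t$ | $\mu+\phi(h_{t-1}-\mu)$ | $\sigma$ | $1+\lvert h_{t-1}\rvert$ |
| $e^{-\bar h_{i,t}/2}r_{i,t}$ | $e^{-\bar h_{i,t}/2}(\alpha_t+\beta_tx_t+\Lambda f_t)_i$ | $1$ | $e^{-\bar h_{i,t}/2}\lVert f_t\rVert$ |

Each bound has a finite $\mathbb P_{\theta_0}$-mean that does not depend on $t$. If $\chi$ is the normal or the $Z$ density, then $\chi'(y)$ and $y\chi'(y)$ are integrable. Differentiating the density shows that its location-scale family is Lipschitz in total variation when the scale is bounded away from zero.

Each of the $O(n)$ conditional laws therefore changes by $O(\|\theta-\theta_0\|)$ in $\mathbb P_{\theta_0}$-expected total variation. Replace them one at a time, starting with the last. The total change in the joint law is $O(n\|\theta-\theta_0\|)=O(n^{-3})$, and passing to the marginal law of $X^{(n)}$ cannot increase it. $\square$

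*Proof of Theorem 1.* Fix $\delta\in(\gamma,1/2)$ and set

$$L_n=n^{1-\delta},\qquad Q_n=\sum_{t=3}^np_t,\qquad A_n=\{Q_n>4L_n,\ S_n\le L_n\}.$$

For every $\theta$,

$$\mathbb E_\theta[e^{p_t/2-\mathbf 1_{E_t}}\mid\mathcal F_{t-1}]=e^{p_t/2}\{1-(1-e^{-1})p_t\}\le1.$$

Thus $\mathbb E_\theta e^{Q_n/2-S_n}\le1$, and Markov's inequality gives

$$\mathbb P_\theta(A_n)\le e^{-L_n}\qquad\text{for all }\theta\in\Theta.\tag{8}$$

The statistic $g_n=\Pi_n(A_n\mid X^{(n)})$ satisfies

$$\int\mathbb E_\theta g_n\,d\Pi_n(\theta)=\int\mathbb P_\theta(A_n)\,d\Pi_n(\theta)\le e^{-L_n}.$$

Lemma 5 gives $\sum_nn\,\mathbb E_{\theta_0}g_n<\infty$, so $ng_n\to0$ almost surely. By (8) and the Borel–Cantelli lemma, the true process almost surely lies in only finitely many $A_n$. By Lemma 4, almost surely $S_n\le L_n$ for all large $n$.

Write $Q_n^0$ for the true value of $Q_n$. The three facts just proved show that, almost surely for all large $n$,

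$$Q_n^0\le4L_n,\qquad\Pi_n(Q_n>4L_n\mid X^{(n)})\le1/n.$$

Since $Q_n\le n$, its posterior mean is then at most $4L_n+1$.

For large $n$ we have $\theta_0\in\Theta_n^*$. Apply Lemma 3 to a posterior draw with $\theta\in\Theta_n^*$ and to the truth. They share the data, and hence the vectors $s_t$, so

$$\sum_{t=1}^n\|R_t-R_t^0\|_F\le4N+2^{m+5}\pi N\,e^{\sqrt{\log n}/4}\,(Q_n+Q_n^0),$$

where $4N$ accounts for $t=1,2$. The integral in the theorem is therefore almost surely $O(e^{\sqrt{\log n}/4}n^{-\delta})=o(n^{-\gamma})$. $\square$

*Proof of Corollary 2.* We have $\|\bar R-\bar R^0\|_F\le n^{-1}\sum_t\|R_t-R_t^0\|_F$ and $\epsilon_n\ge C_\epsilon n^{-1/3}$. By Theorem 1 with $\gamma=1/3$ and Markov's inequality, the posterior probability in (5) tends to zero almost surely. If $\bar R$ is replaced by its posterior mean given $\theta$, apply Jensen's inequality before Markov's.

The posterior probability in (6) is no larger than that in (5), because correlation matrices $A$ and $B$ satisfy

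$$|\operatorname{score}(A)-\operatorname{score}(B)|=\frac{|\mathbf 1'(A-B)\mathbf 1|}{N(N-1)}\le\frac{\|A-B\|_F}{N-1}.$$

Bounded convergence now gives both limits. Its conditional version gives them for almost every true state path. $\square$
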